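\documentclass[12pt]{article}

\usepackage{amssymb,mathtools,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Tt}{\tilde{T}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Lower bounds for uniform approximation using\\ Random Vector Functional Link networks\\ trained by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Vector Functional Link (RVFL) network has a random hidden layer, and its outer weights are commonly fitted by least squares. By a theorem of Salanevich and Schavemaker, about $\epsilon^{-(2m+6+2/m)}$ ReLU nodes suffice to approximate a Lipschitz function of $m$ variables within $\epsilon$ in $L_\infty$ norm, for \emph{some} outer weights. We show that this cannot be improved to a theorem about the least squares weights, even with unlimited noiseless data. In every dimension $m\geq2$ we construct a Lipschitz target and a continuous, almost uniform data density for which, at infinitely many widths $n$, the uniform error exceeds $(\ln n)^{-C}$ with high probability. Thus no polynomial bound on the width holds. For every H\"older exponent below one, the same construction makes the trained networks diverge. For exactly uniform data, we prove that least squares needs at least a constant times $\epsilon^{-2m}$ nodes. All targets are fixed before the hidden layer is drawn.
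\end{abstract}

\section{Introduction}

This paper concerns the uniform error of a trained Random Vector Functional Link (RVFL) network. Such a network has the form
\begin{align*}
N_n(x)=\sum_{j=1}^n a_j\rho(\langle w_j,x\rangle+b_j),\qquad x\in\R^m,
\end{align*}
where $\rho$ is the ReLU function and the pairs $(w_j,b_j)$ are drawn independently from one distribution and then frozen.

The attraction of the architecture is that training is a linear problem. Given a target $f$ on a convex body $K$ and sample points $x_1,\ldots,x_k\in K$, the basic rule is to choose the outer weights $a_j$ that minimize
\begin{align*}
\sum_{i=1}^k\bigl(f(x_i)-N_n(x_i)\bigr)^2.
\end{align*}
Suppose that the sample points are iid with a density proportional to a continuous function $\omega>0$. By the law of large numbers applied to the normal equations, as $k\to\infty$ the trained network almost surely converges uniformly to the network that minimizes $\int_K(f-N_n)^2\omega$. We denote this limit by $P_n^\omega f$. A lower bound on its error therefore passes, with an arbitrarily small loss, to all sufficiently large samples.

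Salanevich and Schavemaker \cite{ss} motivate RVFL networks by this linear training problem. Their theorem says that, with Gaussian inner weights and uniform biases, a width of order
\begin{align}\label{eq:ss}
\epsilon^{-(2m+6+2/m)}\ln(1/\epsilon)
\end{align}
suffices to approximate a given $1$-Lipschitz function uniformly within $\epsilon$, with high probability. Their outer weights, however, come from the Fourier transform of the target and not from training. We ask how much of \eqref{eq:ss} can survive for the least squares weights. Here is our answer for Lipschitz targets; the full statement is in \S\ref{sec:main}.

\begin{main}[Lipschitz case]
Let $m\geq2$, let $K\subset\R^m$ be a convex body and let $\delta\in(0,\frac12)$. Draw the hidden layer as in \cite{ss}.
\begin{enumerate}
\item[(i)] Let $\omega>0$ be continuous, for instance $\omega=1$. There is $c>0$ such that for every large $n$ some $1$-Lipschitz $f$ satisfies
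\begin{align*}
\P\Bigl\{\max_K|f-P_n^\omega f|\geq cn^{-1/(2m)}\Bigr\}\geq1-\delta.
\end{align*}
\item[(ii)] There are a $1$-Lipschitz $f$, a continuous $\omega$ with $|\omega-1|\leq\delta$, and a constant $C$ such that, for infinitely many $n$,
\begin{align*}
\P\Bigl\{\max_K|f-P_n^\omega f|\geq(\ln n)^{-C}\Bigr\}\geq1-\delta.
\end{align*}
\end{enumerate}
\end{main}

Consider a guarantee that least squares reaches accuracy $\epsilon$ with probability at least $\frac12$, for each $1$-Lipschitz target, whenever $n\geq n_0(\epsilon)$. By (i), $n_0(\epsilon)\geq c\epsilon^{-2m}$, so even for uniform data the leading term $2m$ of the exponent in \eqref{eq:ss} cannot be lowered. For the density in (ii), $n_0(\epsilon)\geq\exp(\epsilon^{-c})$ along a sequence $\epsilon\downarrow0$. These losses come from the training rule: well chosen outer weights need only $O(\epsilon^{-(m+3)})$ nodes (Proposition \ref{prop:mc}), which is fewer than in (i) once $m\geq4$.

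The earlier lower bound closest to our setting is that of Hsu et al.\ \cite{hsu}. It holds for all outer weights and has order $\epsilon^{-m}$ in fixed dimension. It is proved in $L_2$ norm, where that order is essentially correct: Liu, Mao and Xu \cite{lmx} obtain the matching $L_2$ rate, up to a logarithm, for parameters drawn uniformly from a sphere. Our theorem covers their distribution too, so the effect we describe cannot be seen in $L_2$.

The maximum norm of least squares projections is a classical subject. It is at most $3$ for univariate linear splines \cite{ciesielski}, which is why we assume $m\geq2$. It is also bounded for finite elements on sufficiently regular meshes \cite{ct}, although Oswald \cite{oswald} showed that it is not bounded over all triangulations. The recent paper \cite{beyond} studies the uniform error of least squares for general features through this norm. A large operator norm only supplies a bad target \emph{for each realization} of the hidden layer. In \cite{ss} and here, the target comes first, and it has to defeat most realizations.

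On the positive side, uniform error bounds are known for kernel ridge regression \cite{clw} and, under source and stability conditions, for random networks with a ridge penalty \cite{bgg}. On the negative side, \cite{local} exhibits a uniformly inconsistent empirical minimizer among ReLU networks whose hidden layers are trained as well. We know of no earlier result like (i) or (ii) for a random hidden layer.

Our bounds concern unregularized least squares. They do not apply to ridge regression or to the best outer weights, and we do not know whether the exponent $2m$ is attained for uniform data. The proofs of the more technical lemmas are collected in the appendix.

\subsection*{Conventions}

\begin{itemize}
\item $\|\cdot\|_K$ is the maximum norm on $K$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(K)$ with Lebesgue measure.
\item Densities $\omega$ are not normalized, since a constant factor does not affect $P_n^\omega$.
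\item Positive constants $c,C$ may change from line to line. They may depend on $m$, $K$, the node distribution and the fixed parameters of the statement at hand, but never on $n$ or on the realized hidden layer.
\item $h=n^{-1/m}$, and $n$ is always assumed to be large.
\end{itemize}

\section{Bird's-eye overview}

A ReLU node bends along an entire hyperplane. If a network uses that bend to fit a detail in one part of $K$, the bend also appears in other parts. We use this in three steps, with two disjoint boxes $X,Z\subset K$.

First, we fit an oscillating function supported on a plate in $X$ whose thickness is a small multiple of $h$. For a positive fraction of all plates, the fit has size of order one on the continuation of the plate into $Z$.

Second, we consider the roughly $h^{1-m}$ plates whose continuations pass through one point of $Z$. At most about $h^{2-m}$ of them overlap anywhere in $X$. A random combination with coefficients of size $h^{m/2}$ is therefore essentially Lipschitz, while the fits add up at the common point to $h^{m/2}h^{(1-m)/2}=h^{1/2}$. This leads to (i). The use of random signs on thin sets whose continuations overlap goes back to Fefferman's counterexample for the ball multiplier \cite{fefferman}.

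Third, we perturb the density on plates in $Z$, with coefficients of size $h^{m/2-1}$ and the \emph{same} random signs as in the target. The common point now lies in $X$. The error travels from $X$ to $Z$ and back, so each sign occurs twice and cancellation is lost. The total is $h^{m/2}h^{m/2-1}h^{1-m}=1$, up to logarithms. This leads to (ii).

\section{Main result and proof}\label{sec:main}

\begin{defn}
The distribution of a node $(w,b)$ is \emph{admissible} if $w\neq0$ almost surely and $(w,b)/|w|$ has a density on $S^{m-1}\times\R$ that is bounded, and is bounded away from zero on compact sets.
\end{defn}

The distribution in \cite{ss} is admissible. Indeed, let $w$ be a centered isotropic Gaussian and let $b$ be independent and uniform on $[-B,B]$. Then $w/|w|$ is uniform and independent of $b/|w|$. The density of the latter is $t\mapsto\E(|w|\mathbf1_{|tw|\leq B})/2B$, which is bounded, positive and nonincreasing in $|t|$.

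\begin{defn}
Let $V_n$ be the span of the $n$ nodes, restricted to $K$. We allow a fixed space of affine functions to be added, to account for an output bias or direct links. Then $P_n^\omega$ is the orthogonal projection onto $V_n$ in $L_2(K,\omega\,dx)$. For $\alpha\in(0,1]$, let $\Hol^\alpha$ be the set of $f:K\to[-1,1]$ with $|f(x)-f(y)|\leq|x-y|^\alpha$.
\end{defn}

\begin{main}
Let $m\geq2$, let $K\subset\R^m$ be a convex body, and let the nodes be iid and admissible. Let $\alpha\in(0,1]$ and $\delta\in(0,\frac12)$.
\begin{enumerate}
\item[(i)] For every continuous $\omega:K\to(0,\infty)$ there is $c>0$ such that for every large $n$ some $f\in\Hol^\alpha$ satisfies
\begin{align*}
\P\Bigl\{\|f-P_n^\omega f\|_K\geq cn^{(1/2-\alpha)/m}\Bigr\}\geq1-\delta.
\end{align*}
\item[(ii)] Let $\beta\in[0,1)$. There are $f\in\Hol^\alpha$, a continuous $\omega$ with $\|\omega-1\|_K\leq\delta$ that is $\beta$-H\"older if $\beta>0$, and a constant $C$ such that
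\begin{align}\label{eq:ii}
\P\Bigl\{\|f-P_n^\omega f\|_K\geq n^{(1-\alpha-\beta)/m}(\ln n)^{-C}\Bigr\}\geq1-\delta
\end{align}
for all $n$ in a set of upper density at least $1-\delta$.
\end{enumerate}
\end{main}

The version in the introduction is the case $\alpha=1$, $\beta=0$. When $\alpha+\beta<1$, the error in \eqref{eq:ii} grows like a power of $n$.

For comparison, we record what other outer weights achieve. The argument is standard (compare \cite{bach,msx}) and we claim no novelty for it; a proof is in the appendix.

\begin{prop}\label{prop:mc}
For admissible nodes and every $f\in\Hol^1$, there are outer weights with $\E\|f-N_n\|_K\leq Cn^{-1/(m+3)}$.
\end{prop}

\subsection{Proof of the Main Theorem}

We will use the Carbery--Wright inequality \cite[Thm 8]{cw}. If $Y\not\equiv0$ is a polynomial of degree at most $d$ in a random vector with a log-concave density, then
\begin{align}\label{eq:cw}
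\P\bigl\{|Y|\leq t(\E Y^2)^{1/2}\bigr\}\leq Cd\,t^{1/d}\qquad(t>0),
\end{align}
with an absolute constant $C$.

\paragraph{Coordinates.}
Translations and dilations preserve admissibility and change H\"older constants by a fixed factor, so we may assume that $[-7m,7m]^m\subset K$. Put
\begin{align*}
X=[0,1]^{m-1}\times[-6m,6m],\qquad Z=X+(2,0,\ldots,0).
\end{align*}
For $y=(y',y_m)$ and $\theta=(p,q)$ in $\R^{m-1}\times\R$, let
\begin{align*}
\lambda_\theta(y)=y_m-\langle p,y'\rangle-q.
\end{align*}
Almost surely, the $j$th node is a positive multiple of $\rho_j=\rho(\pm\lambda_{\theta_j})$. The $\theta_j$ are iid, and their density is bounded because the map from $\theta$ to $(w,b)/|w|$ has Jacobian $(1+|p|^2)^{-(m+1)/2}$ for either sign. Let $J$ be the set of $j$ for which the hyperplane $\{\lambda_{\theta_j}=0\}$ meets $[-6m,6m]^m$. The other nodes are affine on that cube.

\paragraph{Plates.}
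Our test functions are localized ridgelets \cite{candes}. Let $N=5m^2$. Take $\phi_0\in C_c^\infty((-4m,4m))$ equal to $t^N/N!$ on $[-3m,3m]$, and put $\phi=\phi_0^{(N)}$ and $\psi=\phi''$. Take $\chi\in C_c^\infty((0,1)^{m-1})$ with $\int\chi=1$, and let $\tilde\chi$ be its translate by $2$ in the first coordinate. For $\theta\in[-2,2]^m$ and $0<s\leq1/(4m)$, define
\begin{align*}
T_{\theta,s}(y)=\chi(y')\psi(\lambda_\theta(y)/s),\qquad
\Tt_{\theta,s}(y)=\tilde\chi(y')\psi(\lambda_\theta(y)/s).
\end{align*}
Their supports lie in fixed compact subsets of the interiors of $X$ and $Z$, respectively, and have measure at most $8ms$. In particular, both functions have norm at most $C\sqrt s$.

Integrating in $y_m$ first shows that both are orthogonal to affine functions. Since $\rho(-t)=\rho(t)-t$ and $\int\phi''(t)\rho(t-a)\,dt=\phi(a)$, we also get
\begin{align}\label{eq:probe}
\langle T_{\theta,s},\rho_j\rangle=s^2\Phi\Bigl(\frac{\theta_j-\theta}{s}\Bigr),\qquad
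\Phi(p,q)=\int\chi(y')\phi(\langle p,y'\rangle+q)\,dy'.
\end{align}
The function $\Phi$ satisfies
\begin{align}\label{eq:Phi}
\Phi=1\text{ on }[-1,1]^m,\qquad|\Phi(\theta)|\leq C(1+|\theta|)^{-N}.
\end{align}
The first claim holds because $\phi=1$ on $[-3m,3m]$. For the second, integrate by parts $N$ times in the direction of $p$, and note that $\Phi(p,q)=0$ when $|q|>C(1+|p|)$. Both \eqref{eq:probe} and \eqref{eq:Phi} hold for $\Tt$ too, with $\tilde\chi$ in place of $\chi$.

When $s$ is fixed we drop it from the notation, and we write
\begin{align*}
\Theta=s\Z^m\cap[-2,2]^m,\qquad\Theta(x)=\{\theta\in\Theta:|\lambda_\theta(x)|\leq4ms\}.
\end{align*}
If $\theta\in\Theta$ and $x$ is in the support of $T_\theta$ or $\Tt_\theta$, then $\theta\in\Theta(x)$. For $x,y\in X\cup Z$ with $x_1\neq y_1$,
\begin{align}\label{eq:count}
\#\Theta(x)\leq Cs^{1-m},\qquad\#\bigl(\Theta(x)\cap\Theta(y)\bigr)\leq Cs^{2-m}/|x_1-y_1|.
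\end{align}
Indeed, given $p$ there are boundedly many choices of $q$. In the second case, moreover, the other coordinates of $p$ confine $p_1$ to an interval of length $Cs/|x_1-y_1|$.

\paragraph{The projection.}
Suppose that $1/M\leq\omega\leq M$. Let $(g_l)$ be an orthonormal basis of $V_n$ in $L_2(K,\omega\,dx)$, and put
\begin{align*}
R_x(y)=\sum_lg_l(x)g_l(y),\qquad Su(x)=\langle R_x,u\rangle.
\end{align*}
Then $R_x(y)=R_y(x)$ and $P_n^\omega f=S(\omega f)$. The function $Su$ is the unique element of $V_n$ with
\begin{align}\label{eq:normal}
\int_K(Su)\,g\,\omega=\langle u,g\rangle\qquad\text{for all }g\in V_n.
\end{align}
Furthermore,
\begin{align}\label{eq:S}
\|Su\|\leq M\|u\|,\qquad\int_K\|R_x\|^2\,dx\leq M^2\dim V_n\leq Cn.
\end{align}
The following observation will be used twice.
\begin{itemize}
\item[$(*)$] If a function $F$ on $X$ or $Z$ satisfies $\int F\geq cb$ and $\int F^2\leq Cb^2$ for some $b>0$, then $F(x)\geq c'b$ and $\|R_x\|\leq C'\sqrt n$ on a set of measure at least $c'$.
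\end{itemize}
Indeed, for small $c'$ the set $\{F\geq c'b\}$ carries an integral of at least $cb/2$, so it has measure at least $c^2/(4C)$ by Cauchy--Schwarz. By \eqref{eq:S} and Markov's inequality, the bound on $\|R_x\|$ holds on at least half of it if $C'$ is large.

\paragraph{The first step.}
The next lemma contains everything we need from the randomness of the hidden layer. Put $\pi_{ij}=(1+|\theta_i-\theta_j|/h)^{-4m^2}$.

\begin{lem}\label{lem:typical}
With probability $1-O(1/n)$, there is a set $I$ of at least $cn$ indices such that every $i\in I$ has the following properties.
\begin{enumerate}
\item[(a)] $\theta_i\in[-1,1]^m$, and $|\theta_i-\theta_j|\geq ch$ for all $j\neq i$.
\item[(b)] If $g-\sum_ja_j\rho_j$ is affine, then $\sum_{j\in J}\pi_{ij}|a_j|\leq Ch^{-3/2}\|g\|$.
\item[(c)] There is $B_i=\sum_ja_j\rho_j$ with $a_i=1$ and $\|B_i\|\leq Ch^{3/2}$.
\end{enumerate}
\end{lem}

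The proof is in the appendix. We call such a hidden layer \emph{typical}; this notion does not involve $\omega$.

\begin{lem}\label{lem:transport}
For every $M\geq1$ there are $\kappa,c>0$ with the following property. If the hidden layer is typical, $1/M\leq\omega\leq M$ and $\kappa h/2\leq s\leq\kappa h$, then
\begin{align*}
\langle\Tt_\theta,ST_\theta\rangle\geq cs
\end{align*}
for at least $cs^{-m}$ points $\theta\in\Theta$.
\end{lem}

\begin{proof}
We take $\kappa$ small; until the last sentence, no constant depends on it. For $i\in I$, choose $\theta\in\Theta$ with $\theta_i-\theta\in[-s,s]^m$. By Lemma \ref{lem:typical}(a), distinct $i$ give distinct $\theta$, and
\begin{align*}
|\theta_j-\theta|\geq c(h+|\theta_j-\theta_i|)\qquad(j\neq i).
\end{align*}
By \eqref{eq:Phi}, $\Phi((\theta_j-\theta)/s)$ equals $1$ for $j=i$ and has modulus at most $C\kappa^N\pi_{ij}$ otherwise. It vanishes for $j\notin J$. So if $g-\sum_ja_j\rho_j$ is affine, Lemma \ref{lem:typical}(b) gives
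\begin{align}\label{eq:read}
|\langle T_\theta,g\rangle-s^2a_i|+|\langle\Tt_\theta,g\rangle-s^2a_i|\leq C\kappa^Ns^2h^{-3/2}\|g\|.
\end{align}
Applied to $B_i$, this yields $\langle T_\theta,B_i\rangle\geq s^2/2$. Now let $g=ST_\theta$. By \eqref{eq:normal},
\begin{align*}
s^2/2\leq\int_KgB_i\,\omega\leq Ch^{3/2}\|g\|,\qquad\langle T_\theta,g\rangle=\int_Kg^2\omega\geq\|g\|^2/M.
\end{align*}
By the first inequality, the right side of \eqref{eq:read} is at most $C\kappa^N\|g\|^2$. Hence
\begin{align*}
\langle\Tt_\theta,g\rangle\geq(1/M-C\kappa^N)\|g\|^2\geq cs^4h^{-3}.
\end{align*}
Once $\kappa$ is fixed, $h$ is comparable to $s$ and $n$ to $s^{-m}$, which proves the lemma.
\end{proof}

We also need the plates through a point of $Z$ to be almost orthogonal on every slice $X_a=\{y\in X:y_1=a\}$. This is proved in the appendix.

\begin{lem}\label{lem:bessel}
Let $z\in Z$, $a\in[0,1]$, and let $\psi_*(t)$ be one of $\psi(t)$, $\psi'(t)$, $t\psi'(t)$. For all real $c_\theta$,
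\begin{align*}
\int_{X_a}\Bigl|\sum_{\theta\in\Theta(z)}c_\theta\psi_*(\lambda_\theta/s)\Bigr|^2\leq Cs\sum_{\theta\in\Theta(z)}c_\theta^2.
\end{align*}
\end{lem}

\paragraph{The second step.}
Fix a continuous $\omega>0$, choose $M$ accordingly, and let $s=\kappa h$. To avoid losing a logarithm, we replace the overlapping plates by disjoint tubes.

For $z\in Z$, use the coordinates $y=z-t(1,u)$ with $t>0$ and $u\in\R^{m-1}$. On $X$ we have $1\leq t\leq3$ and $|u|\leq C$, so this change of variables and its inverse have bounded derivatives near $X$. Given a small $\eta>0$, cut $(t,u)$-space into boxes with side $\eta$ in $t$ and sides $\eta s$ in $u$. Let $\mathcal Q(z)$ be the family of images of these boxes that lie in $X$. They are tubes pointing at $z$, of diameter at most $C\eta$ and of measure comparable to $\eta^ms^{m-1}$.

By rescaling one bump function, we obtain for each $Q\in\mathcal Q(z)$ a smooth $\varphi_Q$ with values in $[0,1]$ and support in the interior of $Q$. We choose it so that $\varphi_Q=1$ on all but a fraction $\eta^2$ of the box, and $|\nabla\varphi_Q|\leq C_\eta/s$.

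\begin{lem}\label{lem:tubes}
There are $\eta,c>0$ such that, for every typical hidden layer, the set of $z\in Z$ with
\begin{align}\label{eq:tubes}
\sum_{Q\in\mathcal Q(z)}|P_n^\omega\varphi_Q(z)|^2\geq c/s
\end{align}
has measure at least $c$.
\end{lem}

\begin{proof}
Let $F(z)=(\sum_{\theta\in\Theta(z)}|ST_\theta(z)|^2)^{1/2}$. By Lemma \ref{lem:transport}, \eqref{eq:count} and \eqref{eq:S},
\begin{align*}
cs^{1-m}\leq\sum_{\theta\in\Theta}\int_Z|\Tt_\theta\,ST_\theta|\leq Cs^{(1-m)/2}\int_ZF,
\qquad\int_ZF^2\leq\sum_{\theta\in\Theta}\|ST_\theta\|^2\leq Cs^{1-m}.
\end{align*}
By $(*)$, we have $F(z)\geq cs^{(1-m)/2}$ and $\|R_z\|\leq Cs^{-m/2}$ on a set of measure at least $c$. Fix $z$ in this set, and put
\begin{align*}
G=\sum_{\theta\in\Theta(z)}c_\theta T_\theta,\qquad c_\theta=ST_\theta(z)/F(z).
\end{align*}
Then $\sum c_\theta^2=1$ and $SG(z)=F(z)$. Integrating Lemma \ref{lem:bessel} over $a$ and using the product rule, we find
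\begin{align}\label{eq:G}
\|G\|+s\|\nabla G\|+\|(y-z)\cdot\nabla G\|\leq C\sqrt s.
\end{align}
For the last term we used that $(y-z)\cdot\nabla\lambda_\theta=\lambda_\theta(y)-\lambda_\theta(z)$ and $|\lambda_\theta(z)|\leq4ms$.

For small $\eta$, the tubes cover the support of $G$. Let $G_Q$ be the mean of $G$ on $Q$ in the coordinates $(t,u)$. We have $t\,\partial_tG=(y-z)\cdot\nabla G$ and $|\nabla_uG|\leq3|\nabla G|$. Thus \eqref{eq:G} and Poincar\'e's inequality on each box give
\begin{align*}
\Bigl\|G-\sum_QG_Q\mathbf1_Q\Bigr\|\leq C\eta\sqrt s,\qquad\eta^ms^{m-1}\sum_QG_Q^2\leq C\|G\|^2\leq Cs.
\end{align*}
Let $\omega_Q$ be any value of $\omega$ on $Q$, and put $G^\sharp=\sum_Q(G_Q/\omega_Q)\varphi_Q$. The last display and the uniform continuity of $\omega$ show that $\|G-\omega G^\sharp\|/\sqrt s\to0$ as $\eta\to0$, uniformly in $n$, $z$ and the hidden layer. For a small fixed $\eta$, therefore,
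\begin{align*}
\sum_Q\frac{G_Q}{\omega_Q}P_n^\omega\varphi_Q(z)=S(\omega G^\sharp)(z)\geq F(z)-\|R_z\|\,\|G-\omega G^\sharp\|\geq cs^{(1-m)/2}.
\end{align*}
Since $\sum_QG_Q^2\leq Cs^{2-m}$, Cauchy--Schwarz gives \eqref{eq:tubes}.
\end{proof}

\begin{proof}[Proof of (i)]
Take points $z_1,\ldots,z_L$ uniformly from $Z$ and numbers $\xi_{l,Q}$ uniformly from $[-1,1]$, independently of each other and of the hidden layer. Put
\begin{align*}
f=\frac{c_1s^\alpha}{L}\sum_{l=1}^L\sum_{Q\in\mathcal Q(z_l)}\xi_{l,Q}\,\varphi_Q.
\end{align*}
Every smooth $u$ satisfies, for $x,y\in K$ and $\alpha\in(0,1]$,
\begin{align}\label{eq:holder}
|u(x)-u(y)|\leq2\bigl(\|u\|_K+s\|\nabla u\|_K\bigr)(|x-y|/s)^\alpha.
\end{align}
For each $l$ the bumps have disjoint supports, so $f\in\Hol^\alpha$ if $c_1$ is small. Also $f=0$ on $Z$.

Condition on a typical hidden layer. If $L$ is a large constant, then with probability at least $1-\delta/3$ some $z_l$ satisfies \eqref{eq:tubes}. Given such points, $P_n^\omega f(z_l)$ is a linear form in the $\xi$'s with variance at least $cs^{2\alpha-1}$. By \eqref{eq:cw}, its modulus is at least $c's^{\alpha-1/2}$ with probability at least $1-\delta/3$.

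For large $n$, the joint probability that $\|f-P_n^\omega f\|_K\geq c's^{\alpha-1/2}$ is thus at least $1-\delta$. By Fubini's theorem, the same holds for some fixed realization of $f$.
\end{proof}

\paragraph{The third step.}
From now on $M=2$, $\frac12\leq\omega\leq2$ and $\kappa h/2\leq s\leq\kappa h$. Take a smooth $\zeta\geq0$ supported in $[-1,1]$ with $\sum_{l\in\Z}\zeta(\cdot-l)=1$. For a new parameter $\eta>0$, put
\begin{align*}
\zeta_l(a)=\zeta(a/\eta-l),\qquad\Gamma(a,b)=\sum_{|l-l'|\geq3}\zeta_l(a)\zeta_{l'}(b).
\end{align*}
Then $0\leq\Gamma\leq1$, with $\Gamma=0$ when $|a-b|<\eta$ and $\Gamma=1$ when $|a-b|>4\eta$. For $x\in X$ and $\theta\in\Theta$, define
\begin{align*}
F_{\theta,x}(y)=T_\theta(x)T_\theta(y)\Gamma(x_1,y_1),\qquad W_\theta=\Tt_\theta^2.
\end{align*}
The target will be built from the $F_{\theta,x}$ and the density from the $W_\theta$. The factor $\Gamma$ keeps these pieces of the target away from $x$, where too many plates overlap. Note that $F_{\theta,x}=0$ unless $\theta\in\Theta(x)$.

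\begin{lem}\label{lem:drift}
There are $\eta,c,C>0$ such that, for every typical hidden layer and all $\omega$ and $s$ as above, the set of $x\in X$ with
\begin{align}\label{eq:drift}
D(x)\coloneqq\sum_{\theta\in\Theta}S(W_\theta\,SF_{\theta,x})(x)\geq cs^{1-m}\quad\text{and}\quad\|R_x\|\leq Cs^{-m/2}
\end{align}
has measure at least $c$.
\end{lem}

\begin{proof}
Let $v_{\theta,z}(a)=\int_{X_a}R_zT_\theta$, so that $\int_0^1v_{\theta,z}=ST_\theta(z)$. By the symmetry of the kernel,
\begin{align*}
\int_XD=\sum_{\theta\in\Theta}\int_ZW_\theta(z)\int_0^1\!\!\int_0^1v_{\theta,z}(a)\,v_{\theta,z}(b)\,\Gamma(a,b)\,da\,db\,dz.
\end{align*}
If $\Gamma$ is replaced by $1$, the right side becomes
\begin{align*}
\sum_{\theta\in\Theta}\|\Tt_\theta\,ST_\theta\|^2\geq\frac1{8ms}\sum_{\theta\in\Theta}\langle\Tt_\theta,ST_\theta\rangle^2\geq cs^{1-m},
\end{align*}
by Cauchy--Schwarz and Lemma \ref{lem:transport}. The dual form of Lemma \ref{lem:bessel}, applied to $\chi R_z$, gives $\sum_{\theta\in\Theta(z)}v_{\theta,z}(a)^2\leq Cs\int_{X_a}R_z^2$. Since $1-\Gamma$ vanishes for $|a-b|>4\eta$, the replacement changes the sum by at most
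\begin{align*}
8\eta\int_Z\sum_{\theta\in\Theta(z)}W_\theta(z)\int_0^1v_{\theta,z}(a)^2\,da\,dz\leq C\eta s\int_Z\|R_z\|^2\,dz\leq C\eta s^{1-m}.
\end{align*}
We fix $\eta$ so small that $\int_XD\geq cs^{1-m}$.

The term of $D(x)$ with index $\theta$ equals
\begin{align*}
T_\theta(x)\sum_{|l-l'|\geq3}\zeta_l(x_1)\,S\bigl(W_\theta\,S(\zeta_{l'}T_\theta)\bigr)(x),
\end{align*}
where $\zeta_{l'}$ acts on the first coordinate. Boundedly many pairs $(l,l')$ contribute, so by \eqref{eq:S} this function of $x$ has norm at most $C\sqrt s$. At most $Cs^{1-m}$ of these terms are nonzero at any $x$. Hence $\int_XD^2\leq Cs^{1-m}\cdot s^{-m}\cdot s=Cs^{2-2m}$, and $(*)$ applies.
\end{proof}

Lemma \ref{lem:drift} will control the derivative of the error with respect to the amplitude of a perturbation of $\omega$. We must then choose the amplitude without knowing the hidden layer. The last lemma, also proved in the appendix, does so.

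\begin{lem}\label{lem:series}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. For every $\Lambda\geq2$ there is a random variable $\tau\in(-1,1)$ such that each real power series $H(t)=\sum_{j\geq0}c_jt^j$ with $|c_1|\geq1$ and $\sup_j|c_j|\leq e^\Lambda$ satisfies
\begin{align*}
\P\bigl\{|H(\tau)|<\Lambda^{-C_\epsilon}\bigr\}\leq2\epsilon.
\end{align*}
\end{lem}

\begin{proof}[Proof of (ii)]
Let $\epsilon=\delta^2/5$. Choose $L$ so that $L$ independent uniform points of $X$ all miss a given set of measure $c$, with $c$ from Lemma \ref{lem:drift}, with probability at most $\epsilon$. Choose $\nu_0\geq2$ with $\sum_{\nu\geq\nu_0}\nu^{-2}\leq\delta$.

\emph{Construction.} At each level $\nu\geq\nu_0$ we use the scale $s=2^{-\nu}$. Draw uniform points $x^1,\ldots,x^L\in X$, standard Gaussians $\gamma_l$ and $\xi_{l,\theta}$, and an amplitude $\tau_\nu$ as in Lemma \ref{lem:series} with $\Lambda=m\nu$. All these variables, at all levels, are independent of each other and of the hidden layer. Put
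\begin{align*}
f_\nu&=\nu^{-3}s^{\alpha+m/2-1}\sum_{l=1}^L\gamma_l\sum_{\theta\in\Theta(x^l)}\xi_{l,\theta}\,F_{\theta,x^l},\\
u_\nu&=\nu^{-3}s^{\beta+m/2-1}\sum_{l=1}^L\ \sum_{\theta\in\Theta(x^l)}\xi_{l,\theta}\,W_\theta.
\end{align*}
By \eqref{eq:count}, a given point lies in the supports of at most $Cs^{2-m}$ terms of each inner sum. Given the $x^l$, each inner sum, and $s$ times each of its partial derivatives, is therefore a centered Gaussian field with variance at most $Cs^{2-m}$. These fields have gradients at most $Cs^{1-m}\max|\xi_{l,\theta}|$. A union bound over the $\xi$'s and over a grid of mesh $s^m$ shows that, with probability $1-o(1)$ as $\nu\to\infty$, all the fields are bounded on $K$ by $C\sqrt\nu\,s^{1-m/2}$. Also $\max_l|\gamma_l|\leq\nu^{1/4}$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
\begin{align}\label{eq:tame}
\|f_\nu\|_K+s\|\nabla f_\nu\|_K\leq\nu^{-2}s^\alpha,\qquad\|u_\nu\|_K+s\|\nabla u_\nu\|_K\leq\nu^{-2}s^\beta.
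\end{align}
Call a level \emph{tame} if \eqref{eq:tame} holds, and define
\begin{align*}
f=\sum_{\nu\text{ tame}}f_\nu,\qquad\omega=1+\sum_{\nu\text{ tame}}\tau_\nu u_\nu.
\end{align*}
By \eqref{eq:holder} and \eqref{eq:tame}, every realization of $(f,\omega)$ has the regularity and bounds required in (ii). Moreover, $f$ is supported in $X$ and $\omega-1$ in $Z$.

\emph{The derivative.} Fix a large $n$, and choose $\nu$ with $\kappa h/2\leq s=2^{-\nu}\leq\kappa h$. Condition on a typical hidden layer and on all levels other than $\nu$. Let $f^\circ$ and $\omega^\circ$ be $f$ and $\omega$ with level $\nu$ omitted, and let $S$, $R$ and $D$ refer to $\omega^\circ$.

With probability at least $1-\epsilon$, some point $x=x^l$ of level $\nu$ satisfies \eqref{eq:drift}. Condition on such points. Then
\begin{align*}
Y=S\bigl(u_\nu\,S(f^\circ+f_\nu)\bigr)(x)
\end{align*}
is a polynomial of degree at most $3$ in the Gaussians of level $\nu$. In $\gamma_lY$, only the monomials $\gamma_l^2\xi_{l,\theta}^2$ have nonzero mean, so
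\begin{align*}
(\E Y^2)^{1/2}\geq\E(\gamma_lY)=\nu^{-6}s^{\alpha+\beta+m-2}D(x)\geq c\nu^{-6}s^{\alpha+\beta-1}.
\end{align*}
By \eqref{eq:cw}, with probability at least $1-\epsilon$ we have $|Y|\geq b\coloneqq c'\nu^{-6}s^{\alpha+\beta-1}$.

\emph{The error.} Now condition on everything except $\tau_\nu$. Suppose that $|Y|\geq b$ and that level $\nu$ is tame, so that $f=f^\circ+f_\nu$. For $|t|\leq1$, let $g_t$ be the least squares fit of $f$ for the density $\omega^\circ+tu_\nu$. This density equals $1$ on the support of $f$, so by \eqref{eq:normal} the normal equations read $g_t=S(f-tu_\nu g_t)$. The operator $u_\nu S$ has norm at most $2\nu^{-2}\leq\frac12$. Hence
\begin{align*}
g_t(x)-f(x)=-f(x)+\sum_{j\geq0}(-t)^j\bigl\langle R_x,(u_\nu S)^jf\bigr\rangle.
\end{align*}
The coefficient of $t$ is $-Y$. Every coefficient has modulus at most $Cs^{-m/2}$, which is less than $be^{m\nu}$ for large $\nu$. We apply Lemma \ref{lem:series} to this series divided by $b$. With probability at least $1-2\epsilon$,
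\begin{align*}
\|f-P_n^\omega f\|_K\geq|g_{\tau_\nu}(x)-f(x)|\geq b\,(m\nu)^{-C_\epsilon}\geq n^{(1-\alpha-\beta)/m}(\ln n)^{-C}.
\end{align*}

\emph{Fixing the pair.} For every large $n$, the last bound fails with joint probability at most $4\epsilon+o(1)\leq\delta^2$. By Markov's inequality, the random pair $(f,\omega)$ violates \eqref{eq:ii} with probability at most $\delta$. The law of the pair does not depend on $n$. By Fatou's lemma, the set of $n$ for which \eqref{eq:ii} is violated has expected lower density at most $\delta$. For some realization this lower density is at most $\delta$, and that realization proves (ii).
\end{proof}

\appendix

\section{Proofs of the lemmas}

\subsection{Lemma \ref{lem:typical}}

Let $r_j=\min(h,\min_{k\neq j}|\theta_j-\theta_k|)$. The open balls of radius $r_j/2$ around the $\theta_j$ are disjoint. Comparing with an integral, we get, for every $\theta\in\R^m$ and $a>m$,
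\begin{align}\label{eq:pack}
\sum_j(r_j/h)^m(1+|\theta_j-\theta|/h)^{-a}\leq C_a.
\end{align}

\emph{Three likely events.} Each of the following has probability $1-O(1/n)$.
\begin{enumerate}
\item[(E1)] At least $c_0n$ indices have $\theta_j\in[-1,1]^m$ and $\rho_j=\rho(+\lambda_{\theta_j})$.
\item[(E2)] $\sum_j(h/r_j)^{1/2}\leq Cn$.
\item[(E3)] If $g-\sum_ja_j\rho_j$ is affine, then $|a_j|\leq Cn^{3m}\|g\|$ for all $j\in J$.
\end{enumerate}

For (E1), use admissibility and Chebyshev's inequality.

The sum in (E2) is at most $n+\sum_{j\neq k}H_{jk}$, where
\begin{align*}
H_{jk}=(h/|\theta_j-\theta_k|)^{1/2}\,\mathbf1_{|\theta_j-\theta_k|\leq h}.
\end{align*}
Since $m\geq2$ and $\theta_k$ has a bounded density, both $\E(H_{jk}\mid\theta_j)$ and $\E(H_{jk}^2\mid\theta_j)$ are at most $Ch^m=C/n$. Terms with disjoint index pairs are independent. So $\sum H_{jk}$ has mean at most $Cn$ and variance at most $C(n^2/n+n^3/n^2)\leq Cn$, and Chebyshev's inequality applies.

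For (E3), let $r=n^{-3}$. For $j\in J$, let $y^j$ be the point of $\{\lambda_{\theta_j}=0\}\cap[-6m,6m]^m$ nearest to the origin. By admissibility, any other given hyperplane passes within distance $r$ of $y^j$ with probability at most $Cr$. With probability at least $1-Cn^2r$ this happens for no pair. Then $g-a_j\rho_j$ is affine on the ball of radius $r$ around $y^j$, which lies in $K$. By scaling, and because $|\nabla\lambda_{\theta_j}|\geq1$, the $L_2$ distance on that ball from $\rho_j$ to the affine functions is at least $cr^{1+m/2}\geq cn^{-3m}$. This gives (E3).

The rest of the proof is deterministic and assumes (E1)--(E3).

\emph{A bound on the coefficients.} Let $\theta_i\in[-1,1]^m$, and let $g-\sum_ja_j\rho_j$ be affine. We claim that
\begin{align}\label{eq:coef}
\sum_{j\in J}\pi_{ij}|a_j|\leq C\,\Sigma_i\,h^{-3/2}\|g\|,\qquad\text{where }\Sigma_i=\sum_j\pi_{ij}(h/r_j)^3\geq1.
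\end{align}
Let $J_0=\{j:\theta_j\in[-2,2]^m\}\subset J$. For $j\in J\setminus J_0$ we have $\pi_{ij}\leq h^{4m^2}=n^{-4m}$, so by (E3) these indices contribute at most $C\|g\|$ in total.

For $j\in J_0$, test $g$ against $T_{\theta_j,s_j}$, where $s_j=\sigma r_j^2/h$ and $\sigma\in(0,1)$ is to be chosen. By \eqref{eq:probe} and \eqref{eq:Phi},
\begin{align}\label{eq:one}
|a_j|\leq Cs_j^{-3/2}\|g\|+C\sum_{k\in J\setminus\{j\}}(s_j/d_{jk})^N|a_k|,\qquad d_{jk}=|\theta_j-\theta_k|.
\end{align}
From $r_j\leq\min(h,d_{jk})$ and from the triangle inequality, respectively,
\begin{align*}
\frac{s_j}{d_{jk}}\leq\frac{2\sigma\,r_j/h}{1+d_{jk}/h},\qquad\pi_{ij}\leq\pi_{ik}(1+d_{jk}/h)^{4m^2}.
\end{align*}
Since $N-4m^2=m^2>m$, \eqref{eq:pack} gives $\sum_{j\neq k}\pi_{ij}(s_j/d_{jk})^N\leq C\sigma^N\pi_{ik}$. Multiplying \eqref{eq:one} by $\pi_{ij}$ and summing, we obtain
\begin{align*}
\sum_{j\in J}\pi_{ij}|a_j|\leq C\sigma^{-3/2}\,\Sigma_i\,h^{-3/2}\|g\|+C\sigma^N\sum_{k\in J}\pi_{ik}|a_k|,
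\end{align*}
with $C$ independent of $\sigma$. Choosing $\sigma$ with $C\sigma^N\leq\frac12$ proves \eqref{eq:coef}.

\emph{Choosing $I$.} Start with the indices in (E1). By (E2), if $c$ is small then at most $c_0n/4$ of them have $r_i<ch$; discard these. Summing over the remaining $i$, and using \eqref{eq:pack} with $a=4m^2/6>m$, we have
\begin{align*}
\sum_i\Sigma_i^{1/6}\leq\sum_j(h/r_j)^{1/2}\sum_i\pi_{ij}^{1/6}\leq Cn.
\end{align*}
After discarding at most $c_0n/4$ further indices, we may therefore assume $\Sigma_i\leq C$. At least $c_0n/2$ indices remain, and they satisfy (a) and (b).

For (c) we use the cancellation between nearby ReLU nodes, which is familiar from approximation by zonotopes \cite{matousek}. Partition $[-1,1]^m$ into at most $c_0n/(4m+4)$ cubes of side at most $Ch$. Suppose that a cube contains $m+2$ of the remaining parameters. The corresponding affine functions are linearly dependent, say $\sum_ja_j\lambda_{\theta_j}=0$ with $a_i=1=\max_j|a_j|$ for one of these indices $i$.

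The function $B_i=\sum_ja_j\rho(\lambda_{\theta_j})$ vanishes wherever all these $\lambda_{\theta_j}$ have the same sign. On $K$ it is thus supported in the slab $\{|\lambda_{\theta_i}|\leq Ch\}$, where $|B_i|\leq Ch$. Hence $\|B_i\|\leq Ch^{3/2}$. Move $i$ from the remaining indices to $I$ and repeat. The process leaves at most $m+1$ indices in each cube, so $\#I\geq c_0n/4$. \qed

\subsection{Lemma \ref{lem:bessel}}

Write $y=(a,y'',y_m)$, where $y''\in\R^{m-2}$ is absent if $m=2$. Take a smooth, compactly supported $\chi_0\geq0$ equal to $1$ on $[0,1]^{m-2}$. The integral can only increase if we integrate over all $(y'',y_m)$ with the weight $\chi_0(y'')$. It suffices to bound the absolute row sums of the resulting Gram matrix by $Cs$.

Let $\theta,\bar\theta\in\Theta(z)$, and write $(\bar\theta-\theta)/s=(v_1,v'',v_m)\in\Z^m$. The corresponding entry is
\begin{align*}
s\int\chi_0(y'')\,\Psi(v_1a+\langle v'',y''\rangle+v_m)\,dy'',\qquad\Psi(b)=\int\psi_*(t)\psi_*(t-b)\,dt.
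\end{align*}
The moments of $\psi_*$ of order less than $N$ vanish. Hence $\psi_*$, and with it $\Psi$, is the $N$th derivative of a smooth, compactly supported function. Integration by parts bounds the entry by $Cs(1+|v''|)^{-N}$.

The entry vanishes unless $|v_1a+v_m|\leq C(1+|v''|)$. Because both parameters lie in $\Theta(z)$, we also have $|v_1z_1+v_m|\leq C(1+|v''|)$. As $z_1-a\geq1$, these inequalities force $|v_1|+|v_m|\leq C(1+|v''|)$. Every absolute row sum is therefore at most
\begin{align*}
Cs\sum_{v''\in\Z^{m-2}}(1+|v''|)^{2-N}\leq Cs,
\end{align*}
as required. \qed

\subsection{Lemma \ref{lem:series}}

We use two classical facts about a real polynomial $q$ of degree at most $k$; see \cite{be}. By Remez's inequality, $\max_{[-1,1]}|q|\leq(8/|E|)^k\sup_E|q|$ for every $E\subset[-1,1]$ of positive measure $|E|$. By Bernstein's inequality on ellipses and Cauchy's estimates, every coefficient of $q$ has modulus at most $(1+\sqrt2)^k\max_{[-1,1]}|q|$. Consequently, if $q$ has a coefficient of modulus $\mu$, then
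\begin{align}\label{eq:remez}
|q|\geq(\epsilon/12)^k\mu\quad\text{on all but a fraction $\epsilon$ of }[-1,1].
\end{align}

As in Wiman--Valiron theory \cite{hayman}, we follow the largest term of the series. For $0<r\leq1/e$, let $\mu(r)=\max_j|c_j|r^j$, and let $d(r)$ be the largest index attaining the maximum. The function $d$ is nondecreasing. From $r\leq\mu(r)\leq e^\Lambda r^{d(r)}$ we get $d(r)\leq\Lambda+1$.

Let $B=(12/\epsilon)^4$. Call an integer $i\geq2$ \emph{good} if $r=B^{-i}$ satisfies $d(Br)\leq2d(r/B)$. Otherwise $d+1$ at least doubles between $r/B$ and $Br$. Treating even and odd $i$ separately, we see that at most $2\log_2(\Lambda+2)$ integers fail to be good.

Choose $i$ uniformly among the first $\lceil2\log_2(\Lambda+2)/\epsilon\rceil$ integers $\geq2$. Then choose $\tau$ uniformly from $[-r,r]$, where $r=B^{-i}$. This distribution does not depend on $H$, and $i$ is good with probability at least $1-\epsilon$.

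Suppose that $i$ is good, and let $d=d(Br)$. For every $j$,
\begin{align*}
|c_j|r^j\leq\mu(Br)B^{-j}=|c_d|r^dB^{d-j}\leq\mu(r)B^{d-j}.
\end{align*}
So the terms of $H(\tau)$ with $j>2d$ contribute at most $2B^{-d-1}\mu(r)$. The other terms form a polynomial in $\tau/r$ of degree at most $2d$. It has a coefficient of modulus $\mu(r)$, since $d(r)\leq d$. By \eqref{eq:remez}, with probability at least $1-\epsilon$,
\begin{align*}
|H(\tau)|\geq(B^{-d/2}-2B^{-d-1})\mu(r)\geq\tfrac12B^{-d/2}\mu(r).
\end{align*}
Finally, $\mu(r)\geq B^{d(r/B)}\mu(r/B)\geq B^{d/2}\,r/B$. Thus $|H(\tau)|\geq r/(2B)\geq\Lambda^{-C_\epsilon}$. \qed

\subsection{Proposition \ref{prop:mc}}

Extend $f$ to a Lipschitz function supported in a fixed ball, and mollify it at scale $\epsilon$. The result $g$ satisfies $\|f-g\|_K\leq C\epsilon$, and its norm in the Sobolev space $H^{(m+3)/2}(\R^m)$ is at most $C\epsilon^{-(m+1)/2}$. Fourier inversion in polar coordinates gives
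\begin{align*}
g(x)=\int_{S^{m-1}}g_u(\langle u,x\rangle)\,du,\qquad g_u(t)=\frac1{2(2\pi)^m}\int_\R\hat g(ru)|r|^{m-1}e^{irt}\,dr.
\end{align*}
By Plancherel's theorem, $\int\|g_u\|_{H^2(\R)}^2\,du\leq C\epsilon^{-m-1}$.

Take $\zeta\in C_c^\infty(\R)$ with $\zeta(t)=1$ for $|t|\leq\max_K|x|$. For such $t$ we have $g_u(t)=\int(\zeta g_u)''(-b)\rho(t+b)\,db$. Normalize the nodes so that $|w|=1$, and let $G(w,b)$ be $(\zeta g_w)''(-b)$ divided by their density. By admissibility,
\begin{align*}
g=\E\bigl(G(w,b)\rho(\langle w,\cdot\rangle+b)\bigr)\text{ on }K,\qquad\E G^2\leq C\epsilon^{-m-1},
\end{align*}
and $G=0$ for $|b|>C$. Choose $a_j=G(w_j,b_j)/n$. With independent random signs $\sigma_j$, symmetrization and the contraction principle \cite[Thm 4.12]{lt} give
\begin{align*}
\E\|g-N_n\|_K\leq4\,\E\max_{x\in K}\Bigl|\sum_j\sigma_ja_j(\langle w_j,x\rangle+b_j)\Bigr|\leq C\epsilon^{-(m+1)/2}n^{-1/2}.
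\end{align*}
It remains to take $\epsilon=n^{-1/(m+3)}$. \qed

\end{document}
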